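# A Node-by-Node Proof That Bottom-up Testing on a Branching Tree Controls the False Assignment Rate

Claude

*Autonomous unpublished manuscript*

When hypotheses on a tree are tested from the leaves upward, one rejection can settle several ancestors at once. Li, Hu and Satten account for this with weights, and prove that their weighted step-down procedure controls an error criterion called the false assignment rate. Their weights depend on the order of the $p$-values being tested, which complicates the proof. We give a proof in which no random weight enters a probability calculation. We sum over the nodes that can be detected instead of the nodes that are tested, and fix one null $p$-value for each node that can be detected in error. A single leave-one-out comparison then gives the bound. The argument proves all four of their theorems, with the same thresholds and no added assumptions, and it controls a larger error rate than the one they consider.

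**Key words:** False assignment rate; False discovery rate; Leave-one-out argument; Step-down test; Tree-structured hypotheses

## 1 Introduction

Control of the false discovery rate (FDR; Benjamini and Hochberg, 1995) is usually proved by adding up one contribution from each true null hypothesis. This is harder when one rejection can bring others with it. In a microbiome study, for example, detecting the last undetected species of a genus may lead us to report the genus too, and perhaps its family.

Li, Hu and Satten (2019), hereafter LHS, designed a bottom-up procedure for this setting. At each level of the tree it applies a variant of the step-down test of Gavrilov et al. (2009), weighting each rejection by the number of detections it produces. Their main result, Theorem 3, states that the procedure controls the false assignment rate (FAR) on any tree. The proof conditions on the ordering of the $p$-values to freeze the weights, sums by parts twice, and then removes the conditioning. A separate correlation inequality handles the dependence of a weight on its own $p$-value. We refer throughout to the 2019 text, and have not compared it with the journal version (Li et al., 2022).

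Shorter arguments are known for a single unweighted family. Roquain and van de Wiel (2009) isolated a leave-one-out bound that is implicit in Gavrilov et al. (2009). Döhler et al. (2017, Appendix B.3) gave a concise leave-one-out proof of a generalization of the theorem of Gavrilov et al., and this is the closest predecessor of our argument. That proof does not treat the weights of LHS, which remain random when all $p$-values but one are fixed. In related work, Organ et al. (2026) count discoveries by summing over subsets of the rejected set, as we do below, but for linear step-up tests.

We take the leave-one-out step, and the exchange of a rejection probability for a non-rejection probability, from this earlier work. The summation over levels comes from LHS. Our contribution is to apply the exchange once for every *detectable node*. Such a node is detected when a fixed set of tests all reject, and its detection counts as an error only if that set contains a null test. We may use any null test in the set, chosen before the $p$-values are seen. The weights record which test in the set rejects last, and this information is never needed.

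Section 2 describes the procedure and states the four theorems, numbered as in LHS. Section 3 discusses what else the argument gives. The proofs are in the Appendix and rely on no outside result about multiple testing.

## 2 Methods

### 2.1 Preliminaries

The nodes of a finite rooted tree are divided into levels $1,\ldots,L$. The leaves form level 1, and each node has a higher level than its offspring. Each leaf is null or non-null and has a $p$-value. We fix nonnegative $q_1,\ldots,q_L$ with sum $q$, and a cap $\tau_0\in(0,1)$. We write $\mathbb I(\cdot)$ for an indicator and set $0/0=0$.

Given $n$ $p$-values and thresholds $0\le\alpha_1\le\cdots\le\alpha_n<1$, say that comparison $i$ *succeeds* if at least $i$ of the $p$-values are at most $\alpha_i$. The *step-down test* rejects the $d$ smallest $p$-values, where $d\ge0$ is the largest number for which comparisons $1,\ldots,d$ all succeed.

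The conditions of LHS are as follows.

- **(C1)** The tree is *complete*: nodes of equal level are equally far from the root.
- **(C2)** The $p$-value of a null node is uniform on $[0,1]$.
- **(C3)** The $p$-value of a null node is independent of the collection of other $p$-values on its level.

### 2.2 The Bottom-up Procedure

At step $l=1,\ldots,L$, let $\mathcal T_l$ be the set of level-$l$ nodes not yet detected, and let $n_l^*=|\mathcal T_l|$. The step is skipped if this set is empty. Otherwise a step-down test rejects a set $\mathcal R_l\subseteq\mathcal T_l$. These nodes are *detected*, and so, repeatedly, is any inner node whose offspring are all detected. We write $\mathcal G_{l-1}=(\mathcal R_1,\ldots,\mathcal R_{l-1})$ for the history before step $l$.

Each $j\in\mathcal T_l\setminus\mathcal R_l$ keeps an adjusted $p$-value $p'_j=(p_j-\alpha)/(1-\alpha)$, where $\alpha$ is the threshold of the first failed comparison. When an inner node $v$ is tested, its set $\mathcal U_v$ of undetected offspring is nonempty, and its $p$-value is Stouffer's combination

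$$
p_v=1-\Phi\Big(|\mathcal U_v|^{-1/2}\sum_{j\in\mathcal U_v}\Phi^{-1}(1-p'_j)\Big),\tag{1}
$$

where $\Phi$ is the standard normal distribution function. We call $v$ *null* if every member of $\mathcal U_v$ is null. This is the modified null hypothesis of LHS, and the history determines whether it holds.

Every version of the procedure uses thresholds of the form

$$
\frac{\alpha_{l,k}}{1-\alpha_{l,k}}
=\min\left\{q_l\,\frac{D_{l-1}+c_{l,k}}{c_{l,n_l^*}-c_{l,k-1}},\ \frac{\tau_0}{1-\tau_0}\right\},
\qquad k=1,\ldots,n_l^*.\tag{2}
$$

Here $D_{l-1}=\sum_{i<l}|\mathcal R_i|$, and the numbers $0=c_{l,0}<c_{l,1}<\cdots<c_{l,n_l^*}$ are specified below. These thresholds are nondecreasing in $k$ and less than 1. For weights $\omega_{l,j}$, also specified below, the error criterion is

$$
\mathrm{FAR}=\mathbb E\left[\frac{\sum_{l}\sum_{j\in\mathcal R_l}\omega_{l,j}\,\mathbb I(j\text{ is null})}{\sum_{l}\sum_{j\in\mathcal R_l}\omega_{l,j}}\right].\tag{3}
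$$

Like LHS, we use (C2) and (C3) at level $l$ conditionally on $\mathcal G_{l-1}$. The theorems hold for any inner-node $p$-values with this property. For the $p$-values (1) it is enough to assume (C2) and (C3) at the leaves, as we verify in Appendix A.3.

### 2.3 FAR Control: The Unweighted Procedure

The simplest version reports one node per rejection, so that $\omega_{l,j}=1$.

**Theorem 1.** *If (C2) and (C3) hold, then thresholds (2) with $c_{l,k}=k$ give $\mathrm{FAR}\le q$ for unit weights.*

LHS also assume (C1) here, but it is not needed. The proof is in Appendix A.2.

### 2.4 FAR Control: The Weighted Procedure

The full version reports every detected node. Imagine rejecting all members of $\mathcal T_l$ one at a time in increasing order of $p$-value, with ties broken by a fixed rule. From now on, $\omega_{l,j}$ is the number of nodes that become detected when $j$ is rejected, including $j$ itself.

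**Theorem 2.** *If (C1) holds, the sorted weights at each level do not depend on the ordering of that level's $p$-values. If (C2) and (C3) also hold, then thresholds (2), with $c_{l,k}$ the sum of the $k$ smallest weights, give $\mathrm{FAR}\le q$.*

The proof is in Appendix A.2.

### 2.5 FAR Control on Incomplete Trees

Without (C1), the sorted weights can vary. Suppose the root has two offspring: a leaf $z$, and a node with leaves $x$ and $y$. The ordering $x,y,z$ gives weights $(1,2,2)$, while $z,x,y$ gives $(1,1,3)$. We therefore take

$$
c_{l,k}=\min_{\text{orderings of }\mathcal T_l}\ (\text{sum of the }k\text{ smallest weights}).\tag{4}
$$

These are the partial sums of the *least favorable weights* of LHS, which are the sorted weights of an ordering that attains all the minima at once. Thus (2) and (4) give exactly their thresholds. Appendix A.4 checks that their recursion produces such weights, although the error bound uses only (4).

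**Theorem 3.** *If (C2) and (C3) hold, then on any tree thresholds (2) with the constants (4) give $\mathrm{FAR}\le q$.*

This is the main theorem, and it is proved in Appendix A.1.

### 2.6 Separate FAR Control for Leaves and Inner Nodes

The two-stage procedure restarts the counter after level 1. For $l\ge2$ it replaces $D_{l-1}$ in (2) by $D^\dagger_{l-1}=\sum_{2\le i<l}|\mathcal R_i|$. Let $\mathrm{FAR}_{\rm otu}$ and $\mathrm{FAR}_{\rm taxa}$ denote (3) with the sums restricted to $l=1$ and to $l\ge2$, respectively.

**Theorem 4.** *If (C2) and (C3) hold, then the two-stage procedure with the constants (4) gives $\mathrm{FAR}_{\rm otu}\le q_1$ and $\mathrm{FAR}_{\rm taxa}\le q_2+\cdots+q_L$.*

The proof is in Appendix A.2.

## 3 Discussion

All four theorems follow from one chain of inequalities, display (5) below. The proof needs no summation by parts, no conditioning on an ordering, and no correlation inequality for the weights. It also explains the thresholds. The numerator in (2) is a lower bound on the number of detections if the test passes comparison $k$. The denominator is an upper bound on the number of detectable nodes left over if the test stops there.

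The proof gives a stronger conclusion than the theorems state. Criterion (3) counts an automatically detected ancestor as an error only when the *last* rejection it needed was of a null node. Inequality (8) below counts it as an error when *any* rejection it needed at that step was of a null node. At step 1 this means that some leaf below the ancestor is null, which is the conjunction null hypothesis of LHS. Hence the first stage of the two-stage procedure controls the FDR under the conjunction null at $q_1$. We do not claim this for later steps, where a non-null node can have null leaves below it.

## Appendix

### A.1 Proof of Theorem 3

We begin with a bound for one step-down test. It does not involve a tree.

**Lemma 1.** *Let $(p_j)_{j\in\mathcal T}$ be $n$ $p$-values satisfying (C2) and (C3). Let $S_1,\ldots,S_N$ be nonempty subsets of $\mathcal T$, with repetitions allowed, and put $f(A)=\#\{v:S_v\subseteq A\}$. Let $D\ge0$, and let $0=c_0<c_1<\cdots<c_n=N$ satisfy $c_{|A|}\le f(A)$ for all $A\subseteq\mathcal T$. Let $\mathcal R$ be the set rejected by a step-down test with*

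$$
\frac{\alpha_k}{1-\alpha_k}\le q\,\frac{D+c_k}{N-c_{k-1}},\qquad k=1,\ldots,n.
$$

*If $W$ is the number of $v$ such that $S_v\subseteq\mathcal R$ and $S_v$ has a null member, then*

$$
\mathbb E\left[\frac{W}{D+f(\mathcal R)}\right]\le q.
$$

*Proof of Lemma 1.* Fix a set $S_v$ that has a null member, and fix one such member $j$. Let $k<n$ be the number of rejections when $p_j$ is replaced by 1, and put $\alpha=\alpha_{k+1}$. Both depend only on the vector $p_{-j}$ of the other $p$-values.

Those other $p$-values already make comparisons $1,\ldots,k$ succeed, and exactly $k$ of them are at most $\alpha$. Hence $p_j$ decides comparison $k+1$:

- If $p_j\le\alpha$, then $|\mathcal R|\ge k+1$, so $f(\mathcal R)\ge c_{k+1}$.
- If $p_j>\alpha$, then $|\mathcal R|=k$ and $j\notin\mathcal R$, so $S_v\not\subseteq\mathcal R$ and $c_k\le f(\mathcal R)<N$.

Given $p_{-j}$, these cases have probabilities $\alpha$ and $1-\alpha$. Therefore

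$$
\mathbb E\left[\frac{\mathbb I(S_v\subseteq\mathcal R)}{D+f(\mathcal R)}\,\middle|\,p_{-j}\right]
\le\frac{\alpha}{D+c_{k+1}}
\le q\,\frac{1-\alpha}{N-c_k}
\le q\,\mathbb E\left[\frac{\mathbb I(S_v\not\subseteq\mathcal R)}{N-f(\mathcal R)}\,\middle|\,p_{-j}\right].\tag{5}
$$

Take expectations and sum over the $v$ for which $S_v$ has a null member. The numerators on the left add up to $W$. Those on the right add up to at most $N-f(\mathcal R)$. ∎

*Proof of Theorem 3.* Fix the history $\mathcal G_{l-1}$. Let $\mathcal N_l$ be the set of nodes that would become detected if all of $\mathcal T_l$ were rejected. For $v\in\mathcal T_l$ put $S_v=\{v\}$. For any other $v\in\mathcal N_l$, let $S_v$ be the union of the sets $S_u$ over its previously undetected offspring $u$. There is at least one such $u$, and all of them lie in $\mathcal N_l$.

By induction up the tree, rejecting $A\subseteq\mathcal T_l$ detects $v\in\mathcal N_l$ exactly when $S_v\subseteq A$. So, for any ordering of $\mathcal T_l$,

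$$
\omega_{l,j}=\#\{v\in\mathcal N_l: j\text{ is the last member of }S_v\}.\tag{6}
$$

Define $f_l$ and $W_l$ from these sets as in Lemma 1. By (6),

$$
\sum_{j\in A}\omega_{l,j}=f_l(A)\quad\text{whenever }A\text{ is an initial segment of the ordering.}\tag{7}
$$

Every $A$ is an initial segment of some ordering, so (4) and (7) give $c_{l,|A|}\le f_l(A)$ and $c_{l,n_l^*}=|\mathcal N_l|$. Thus Lemma 1 applies conditionally on $\mathcal G_{l-1}$, with $D_{l-1}$ and $q_l$ in place of $D$ and $q$.

The set $\mathcal R_l$ is an initial segment of the observed ordering. By (6) and (7), step $l$ therefore contributes at most $W_l$ to the numerator of (3), and contributes $f_l(\mathcal R_l)\ge|\mathcal R_l|$ to the denominator. Hence

$$
\mathrm{FAR}\le\mathbb E\left[\frac{\sum_l W_l}{\sum_l f_l(\mathcal R_l)}\right]
\le\sum_l\mathbb E\left[\frac{W_l}{D_{l-1}+f_l(\mathcal R_l)}\right]
\le\sum_l q_l=q.\tag{8}
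$$

∎

### A.2 Proofs of Theorems 1, 2 and 4

*Proof of Theorem 1.* Use only the sets $\{j\}$, $j\in\mathcal T_l$. Then (6) gives unit weights and $f_l(A)=|A|=c_{l,|A|}$, so Lemma 1 again yields (8). ∎

*Proof of Theorem 2.* Under (C1), all members of $\mathcal T_l$ are at the same distance $\delta$ from the root. The sets $S_v$ grow as we move up the tree, so the nodes counted in (6) form an unbroken path upward from $j$. Thus $\omega_{l,j}>h$ exactly when $j$ is the last member of $S_v$ for some $v\in\mathcal N_l$ at distance $\delta-h$ from the root.

For fixed $h$ these sets are disjoint, and each has one last member. So for every $h$ the number of weights exceeding $h$ is the same for all orderings, and hence so are the sorted weights. Their partial sums equal (4), and Theorem 3 applies. ∎

*Proof of Theorem 4.* Apply the argument for (8) to $l=1$ alone. Then apply it to $l=2,\ldots,L$ with $D^\dagger_{l-1}$ in place of $D_{l-1}$, still conditioning on the whole history $\mathcal G_{l-1}$. ∎

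### A.3 Conditions (C2) and (C3) at Higher Levels

The next lemma spells out the argument in Section 2.3 of LHS, allowing for offspring on different levels.

**Lemma 2.** *If the leaves satisfy (C2) and (C3), and the thresholds at each step are determined by the history, then the $p$-values (1) satisfy (C2) and (C3) at each level $l$, conditionally on $\mathcal G_{l-1}$.*

*Proof of Lemma 2.* Call a family of $p$-values *valid* if each null member is uniform and independent of the rest of the family. Let $\mathcal P_l$ consist of the $p$-values of $\mathcal T_l$, together with the adjusted $p$-values of those undetected nodes below level $l$ whose parents lie above level $l$. We show by induction that $\mathcal P_l$ is valid given $\mathcal G_{l-1}$. For $l=1$ this is the assumption.

The event $\mathcal R_l=A$ says that the sorted $p$-values of $A$ are at most the corresponding first $|A|$ thresholds, and that $p_j>\alpha_{l,|A|+1}$ for each $j\in\mathcal T_l\setminus A$. A member of $\mathcal P_l$ outside $A$ enters this event only through its own lower bound, or not at all. Conditioning on the event, discarding $A$, and adjusting the remaining level-$l$ $p$-values therefore leaves a valid family.

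To obtain $\mathcal P_{l+1}$, replace each of the disjoint groups $\mathcal U_v$, $v\in\mathcal T_{l+1}$, by its combination (1). If $v$ is null, its group consists of independent uniform variables that are jointly independent of the rest. The argument of $\Phi$ in (1) is then standard normal, so $p_v$ is uniform and independent of the rest of $\mathcal P_{l+1}$. ∎

### A.4 Computing the Least Favorable Weights

In our notation, the recursion of LHS is as follows. Start with $w_j=0$ for $j\in\mathcal T_l$. Visit the nodes $v\in\mathcal N_l$ in order of increasing level, each time adding 1 to a largest $w_j$ with $j\in S_v$. This amounts to the familiar decomposition of a tree into longest paths, and a standard exchange argument verifies it.

**Lemma 3.** *The final $w_j$ are the weights of an ordering that attains the minimum in (4) for every $k$.*

*Proof of Lemma 3.* Any set visited after $S_v$ either contains $S_v$ or is disjoint from it. The member incremented at $v$ becomes the strict maximum on $S_v$, so no other member of $S_v$ is incremented again. Ordering $\mathcal T_l$ by increasing final $w_j$ puts that member last in $S_v$. By (6), this ordering has weights $w_j$.

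Now take any ordering, with weights $\omega_{l,j}$, and let $B$ carry its $m$ largest weights. Place a marker on each member of $B$ and rerun the recursion. On visiting $v$, if $S_v$ holds a marker but the member about to be incremented does not, first move a marker from within $S_v$ to that member.

Such a move cannot lower the total marked weight, and it does not change the number of markers in any set still to be visited. The marked weight therefore gains at least 1 for every $v$ with $S_v\cap B\ne\emptyset$. By (6) there are at least $\sum_{j\in B}\omega_{l,j}$ such $v$. So the sum of the $m$ largest $w_j$ is at least the sum of the $m$ largest $\omega_{l,j}$. Both sets of weights total $|\mathcal N_l|$, and taking $m=n_l^*-k$ proves the claim. ∎

*Remark.* On an incomplete tree, an ancestor of $\mathcal T_l$ may have an undetected offspring below level $l$, and so be undetectable at step $l$. The definition of the weights in Section 2.4 of LHS, which we follow, omits such ancestors. The formula and recursion in their Appendix, read literally, include them. For that reading, let $\mathcal N_l$ consist of $\mathcal T_l$ and all its ancestors, and let $S_v$ be the members of $\mathcal T_l$ at or below $v$. Then (6) still holds and the proofs are unchanged.

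## References

Benjamini, Y. and Hochberg, Y. (1995), "Controlling the false discovery rate: a practical and powerful approach to multiple testing," *Journal of the Royal Statistical Society, Series B*, 57, 289–300.

Döhler, S., Durand, G., and Roquain, E. (2017), "Improving the Benjamini-Hochberg procedure for discrete tests," arXiv:1706.08250.

Gavrilov, Y., Benjamini, Y., and Sarkar, S. K. (2009), "An adaptive step-down procedure with proven FDR control under independence," *The Annals of Statistics*, 37, 619–629.

Li, Y., Hu, Y.-J., and Satten, G. A. (2019), "A bottom-up approach to testing hypotheses that have a branching tree dependence structure, with false discovery rate control," arXiv:1903.06850.

Li, Y., Hu, Y.-J., and Satten, G. A. (2022), "A bottom-up approach to testing hypotheses that have a branching tree dependence structure, with error rate control," *Journal of the American Statistical Association*, 117, 664–677.

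Organ, S., Kenney, T., and Gu, H. (2026), "Setwise hierarchical variable selection and the generalized linear step-up procedure for false discovery rate control," arXiv:2603.02160.

Roquain, E. and van de Wiel, M. A. (2009), "Optimal weighting for false discovery rate control," *Electronic Journal of Statistics*, 3, 678–711.
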